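\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\defeq}{\coloneqq}
\DeclareMathOperator{\Des}{Des}
\DeclareMathOperator{\Tot}{Tot}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}

\title[Homology of Symmetric Sets]{The Homology of Symmetric Semi-Algebraic Sets in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study subsets of $\RR^n$ defined by symmetric polynomials of degree at most $d$, with $d$ fixed. Basu and Riener conjectured that all Betti numbers of such a set, and the multiplicities of all irreducible representations of $S_n$ in its homology, can be computed in polynomial time. Existing algorithms reach only a bounded number of Betti numbers. The obstacle is that the homology is a sum of $2^{n-1}$ pieces, one for each set of walls of the Weyl chamber. We separate critical points by the isotypic components along which a function descends, and find that a piece can be nonzero exactly when its set of walls, read as a binary word, has at most $d-1$ runs. This leads to a proof of the conjecture, with integer coefficients and for sets that need not be closed. We also settle the stability conjecture of the same authors: it holds in degree at most three and fails in degree four.
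\end{abstract}
\maketitle

\section{Introduction}

A basic problem in real algebraic geometry is to identify structure that makes the topology of a semi-algebraic set efficiently computable. Some structure is needed, since computing Betti numbers is PSPACE-hard in general \cite{BC}. Much attention has therefore gone to sets $X\subseteq\RR^n$ defined by a Boolean combination of sign conditions on $s$ \emph{symmetric} polynomials of degree at most $d$, where $d$ is fixed and $n$ is large. These sets have the form
\begin{equation}\label{eq:X}
X=\Phi^{-1}(Y),\qquad \Phi\defeq(p_1,\dots,p_d),\qquad p_j(x)\defeq x_1^j+\dots+x_n^j,
\end{equation}
with $Y\subseteq\RR^d$ semi-algebraic. The group $S_n$ acts on their homology, and we write
\[
H_i(X;\QQ)\cong\bigoplus_{\lambda\vdash n}(\mathbb S^\lambda)^{\oplus m_{i,\lambda}(X)},
\]
where $\mathbb S^\lambda$ is the irreducible representation attached to the partition $\lambda$.

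\begin{remark}
We work over $\RR$ and assume $n,d\ge2$, so that $\Phi$ is proper. Earlier results are mostly stated for rational cohomology, which is isomorphic to rational homology as a representation.
\end{remark}

Emptiness of $X$ can be decided in polynomial time by the degree principle \cite{Tim,Rie}. Basu and Riener gave polynomial-time algorithms for the Euler characteristic \cite{BR17} and for the Betti numbers of the quotient $X/S_n$ \cite{BR18}; see also \cite{RSV} for connectivity queries. The Betti numbers of $X$ itself can be exponentially large. Nevertheless, Basu and Riener showed in \cite{BR20} that the multiplicities $m_{i,\lambda}$ are polynomially bounded, and vanish unless the \emph{rank} of $\lambda$, the side of the largest square in its diagram, is $O(d)$. They proposed two conjectures. The \emph{algorithmic conjecture} says that, for fixed $d$ and sets given by non-strict inequalities, all Betti numbers and all nonzero multiplicities can be computed with complexity polynomial in $n$ and $s$. The \emph{stability conjecture} concerns the varieties $X_n\subseteq\RR^n$ cut out by a fixed finite set of polynomials in the power sums. It says that, for fixed $i$ and a fixed partition $\mu$, the multiplicity $m_{i,(n-|\mu|,\mu)}(X_n)$ is eventually a polynomial in $n$.

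The strongest result we know of on the first conjecture is \cite{BR22}, which computes $b_0(X),\dots,b_\ell(X)$ in polynomial time for each \emph{fixed} $\ell$. The second was verified by Basu and Perrucci \cite{BP} for $i=0$ and multi-affine hypersurfaces. The algorithm of \cite{BR22} uses a decomposition, due to Solomon and Davis, of $H_*(X)$ into pieces $h^T_*(X)$ indexed by the subsets $T$ of $[n-1]=\{1,\dots,n-1\}$. In low homological degree only small sets $T$ matter. In degree near $n/2$ there are exponentially many candidates $T$, and the natural chain complex for each of them has exponential size.

Our approach comes from Arjevani's study of hidden minima in ReLU networks \cite{Arj}. There, minima whose Hessian spectra agree to leading order are told apart by the symmetry of the arcs along which the loss is locally minimized, and that symmetry is read from the isotypic component that carries the relevant eigenvalue. The calculations take place in fixed point spaces of bounded dimension, where the ambient dimension is merely a real parameter of a definable family. We use both ideas. Critical points of equal Morse index are told apart by the isotypic components along which the function descends, and this label determines the pieces $h^T_*$ to which they contribute. Our results are as follows; see also Table~\ref{tab:compare}.

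\begin{itemize}[leftmargin=*]
\item We determine exactly which pieces occur. They are those for which the indicator word of $T$ has at most $d-1$ runs (Theorem~\ref{thm:runs}), and there are $O(n^{d-2})$ of them.
\item We prove the algorithmic conjecture (Theorem~\ref{thm:alg}). The algorithm accepts arbitrary sign conditions and computes the integral homology, torsion included.
\item Every partition that occurs has rank at most $\lfloor d/2\rfloor$, and the Betti numbers are at most $(d-1)^n$ times a polynomial in $n$ and $s$. Both the rank and the base $d-1$ are optimal (Corollaries~\ref{cor:rank} and~\ref{cor:betti}).
\item The stability conjecture holds for $d\le3$, where the multiplicities are eventually constant. It fails for $d=4$, where a multiplicity can grow like $\sqrt n$ (Theorem~\ref{thm:stab}).
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l}
 & Earlier work & This paper\\\hline
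Polynomial time & $b_0,\dots,b_\ell$, $\ell$ fixed \cite{BR22} & all $H_i(X;\ZZ)$ and $m_{i,\lambda}$\\
Rank of $\lambda$ & $O(d)$ \cite{BR20} & $\lfloor d/2\rfloor$, optimal\\
Stability & special cases \cite{BR20,BP} & holds exactly for $d\le3$
\end{tabular}
\medskip
\caption{Sets defined by symmetric polynomials of degree at most $d$, with $d$ fixed.}
\label{tab:compare}
\end{table}

\section{Framework: the Weyl chamber and symmetry}

A symmetric set is determined by its points with increasing coordinates, and its homology by the way these points meet the walls. We set up this description and recall the tools we need. All proofs are in the appendices.

\begin{definition}
Let $\cW\defeq\{x\in\RR^n\mid x_1\le\dots\le x_n\}$.
\begin{itemize}[leftmargin=*]
\item For $x\in\cW$, put $J(x)\defeq\{i\in[n-1]\mid x_i=x_{i+1}\}$. The \emph{blocks} of $x$ are the maximal intervals of $[n]$ on which $x$ is constant.
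\item For $J,T\subseteq[n-1]$, put
\[
\cW_J\defeq\{x\in\cW\mid J\subseteq J(x)\},\qquad \cW^T\defeq\{x\in\cW\mid T\cap J(x)\ne\emptyset\}.
\]
Thus $\cW_J$ is an intersection of walls and $\cW^T$ is a union of walls.
\item The \emph{$T$-piece} of $X$ is $h^T_*(X)\defeq H_*(X\cap\cW,X\cap\cW^T;\ZZ)$.
\item A \emph{run} of $T$ is a maximal interval of $[n-1]$ that is contained in $T$ or disjoint from $T$.
\end{itemize}
\end{definition}

For example, $X=\{0,1\}^n$ is defined by $p_2-2p_3+p_4=0$. Its nonzero pieces are $h_0^{\emptyset}=\ZZ^{n+1}$ and $h_0^{\{k\}}=\ZZ$ for $k\in[n-1]$. Each of these sets $T$ has at most three runs.

\subsection{Semi-algebraic geometry}\label{sec:sa}
We use the following standard facts; see \cite[Chapter 9]{BCR} and \cite[Chapters 5 and 11]{BPR}.
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item Identify $\RR^m$ with $(-1,1)^m$, using $v\mapsto v/(1-v^2)$ in each coordinate. Given finitely many semi-algebraic subsets of $\RR^m$, there is a finite triangulation of $[-1,1]^m$ in which each is a union of open simplices. For fixed $m$, such a triangulation, with the list of simplices in each set, can be computed with polynomial complexity. So can quantifier elimination in a fixed number of variables. This holds both for the number of arithmetic operations and, with integer input, for the number of bit operations.
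\item (Local triviality.) Given semi-algebraic sets $A_1,\dots,A_l\subseteq\RR^m\times\RR$, the tuples of slices $(\RR^m;(A_1)_t,\dots,(A_l)_t)$ are homeomorphic to one another for all large $t$.
\item Let $A$ be closed and semi-algebraic, let $F$ be a polynomial tending to $+\infty$ at infinity, and let $c\in\RR$. For all small $\varepsilon>0$, the inclusion $A\cap\{F\le c\}\subseteq A\cap\{F\le c+\varepsilon\}$ is a homotopy equivalence.
\end{enumerate}

Let $A$ be a union of open simplices of a finite complex. Its \emph{core} $A'$ is the subcomplex of the barycentric subdivision spanned by the barycenters that lie in $A$. Shrinking the weights of the other barycenters to zero, and renormalizing, is a deformation retraction of $A$ onto $A'$. Each point stays in its open simplex until the final time. Hence the retraction preserves every relatively closed union of open simplices $B\subseteq A$, and for such $B$ we have $B'=B\cap A'$.

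\subsection{Representation theory of the symmetric group}
The descent set of $w\in S_n$ is $\Des(w)\defeq\{i\mid w(i)>w(i+1)\}$. The descent set of a standard Young tableau is the set of $i$ such that $i+1$ lies in a lower row than $i$. Let $\beta(T)$ count the permutations with descent set $T$, and let $f^\lambda(T)$ count the standard tableaux of shape $\lambda$ with descent set $T$. The next lemma is due to Solomon \cite{Sol} and Davis \cite{Dav87,Dav08}, and was applied to semi-algebraic sets in \cite{BR22}. We include a proof that covers sets which are not closed.

\begin{lemma}\label{lem:davis}
If $X\subseteq\RR^n$ is semi-algebraic and $S_n$-invariant, then
\[
H_i(X;\ZZ)\cong\bigoplus_{T\subseteq[n-1]}h^T_i(X)^{\oplus\beta(T)},\qquad
m_{i,\lambda}(X)=\sum_{T\subseteq[n-1]}f^\lambda(T)\rank h_i^T(X).
\]
\end{lemma}

\subsection{Expressing faces in a bounded number of variables}\label{sec:faces}
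A set $C\subseteq[n-1]$ of size $k-1$ cuts $[n]$ into intervals of lengths $n_1,\dots,n_k$. Let $\Xi_C(t)\in\RR^n$ be the point equal to $t_b$ on the $b$th interval. The image under $\Phi$ of the face $\cW_{[n-1]\setminus C}$ is
\[
E_C\defeq\Big\{\Big(\sum_{b=1}^kn_bt_b^j\Big)_{j=1}^d\;\Big|\;t_1\le\dots\le t_k\Big\}.
\]
For $k\le d$ this description has a bounded number of variables, and $n$ enters only through the coefficients. We need one deeper fact about such maps.

\medskip
\noindent\textbf{Theorem} (Arnold, Givental, Kostov \cite{Arn,Giv,Kos}).
\emph{For positive weights $n_1,\dots,n_k$ and $y\in\RR^d$, the set of $t_1\le\dots\le t_k$ satisfying $\sum_bn_bt_b^j=y_j$ for $j=1,\dots,d$ is empty or contractible.}
\medskip

For $X$ as in \eqref{eq:X}, put $Y_J\defeq Y\cap\Phi(\cW_J)$, a relatively closed subset of $Y$. Take a triangulation (S1) compatible with all $Y_J$. Let $D^T(Y)$ be the free abelian group on the symbols $e_J\otimes\tau$, where $J\subseteq T$ and $\tau$ is a simplex of the core $Y_J'$. Give this symbol degree $|J|+\dim\tau$, and for $J=\{i_1<\dots<i_p\}$ set
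\begin{equation}\label{eq:D}
\partial(e_J\otimes\tau)\defeq\sum_{l=1}^p(-1)^{l-1}e_{J\setminus\{i_l\}}\otimes\tau+(-1)^pe_J\otimes\partial\tau .
\end{equation}

\begin{lemma}\label{lem:model}
Let $X$ be as in \eqref{eq:X}.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $\Phi(\cW_J)$ is the union of the sets $E_C$ with $C\cap J=\emptyset$ and $|C|\le d-1$.
\item $h^T_*(X)\cong H_*(D^T(Y))$.
\end{enumerate}
\end{lemma}

Part (a) is a form of the degree principle. The case $T=\emptyset$ of (b) underlies the algorithm of \cite{BR18}.

\section{Main results: structure and symmetry of homology}

Let $F$ be a symmetric polynomial and $x\in\cW$ a nondegenerate critical point, with blocks $B_1,\dots,B_k$. The isotropy group $G_x$ is the product of the symmetric groups of the blocks. Its isotypic decomposition is
\begin{equation}\label{eq:iso}
\RR^n=V_0\oplus\fs_{B_1}\oplus\dots\oplus\fs_{B_k},
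\end{equation}
where $V_0$ consists of the vectors constant on each block, and $\fs_B$ of the vectors supported on $B$ with sum zero. The nonzero $\fs_B$ are nontrivial, absolutely irreducible and pairwise non-isomorphic. The Hessian therefore preserves \eqref{eq:iso} and is a scalar on each $\fs_B$. Define
\[
J^-(x)\defeq\{i\in J(x)\mid \nabla^2F(x)\text{ is negative on }\fs_B,\text{ where }i\in B\}.
\]
The Morse index counts the directions of descent. The set $J^-(x)$ records which symmetries of $x$ they break, and this is what the pieces detect.

For $B\subseteq A\subseteq\RR^n$, let $h^T_*(A,B)$ be the homology of the quotient of singular chain complexes
\begin{equation}\label{eq:rel}
C_*(A\cap\cW)\big/\big(C_*(B\cap\cW)+C_*(A\cap\cW^T)\big).
\end{equation}
It fits in a long exact sequence with $h^T_*(B)$ and $h^T_*(A)$.

\begin{lemma}\label{lem:morse}
Let $F$ be a symmetric polynomial whose critical points are nondegenerate. Then $h^T_i(\{F\le c\},\{F<c\})$ is free abelian. It has one generator for each critical point $x\in\cW$ of value $c$ and index $i$ such that
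\begin{equation}\label{eq:match}
T\cap J(x)=J^-(x).
\end{equation}
\end{lemma}

Condition \eqref{eq:match} forces the indicator of $T$ to be constant inside each block. For the functions we use, the coordinates of a critical point are roots of a univariate polynomial $g$ of degree $d$, and the eigenvalue on $\fs_B$ is the derivative of $g$ at the corresponding root. So there are few blocks, and the signs alternate along the roots of $g$. This alternation goes back to Arnold's analysis of $p_{d+1}$ on the fibers of $\Phi$ \cite{Arn}. Equivariant Morse theory was used in \cite{BR20} to restrict $\lambda$; the refinement to individual pieces gives an exact answer.

\begin{theorem}\label{thm:runs}
Let $T\subseteq[n-1]$.
\begin{enumerate}[label=\textup{\Alph*.},leftmargin=*]
\item If $T$ has at least $d$ runs, then $h^T_*(X)=0$ for every $X$ as in \eqref{eq:X}.
\item For every such $X$, $h^T_i(X)=0$ unless $|T|-d<i\le|T|+d$.
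\item If $T$ has at most $d-1$ runs, then $h^T_*(X)$ has positive rank for some $X$ defined by a single symmetric polynomial inequality of degree at most $d$.
\end{enumerate}
\end{theorem}

A version of B, with a wider range of degrees, is the key step of \cite{BR22}. Assertion A removes the exponential number of pieces.

\begin{corollary}\label{cor:rank}
If $T$ has at most $d-1$ runs and $f^\lambda(T)\neq0$, then $\lambda$ has rank at most $\lfloor d/2\rfloor$. Hence the same bound holds whenever $m_{i,\lambda}(X)\ne0$ for some $X$ as in \eqref{eq:X}. For $n\ge\lfloor d/2\rfloor^2$ it is attained by the zero set of a symmetric polynomial of degree at most $d$.
\end{corollary}

\subsection{Structure and symmetry of homology as $n$ grows}
Now fix $Y$ and let $X_n\subseteq\RR^n$ be given by \eqref{eq:X}. For $d\le3$, Theorem~\ref{thm:runs} leaves only the initial and final segments of $[n-1]$. The corresponding sets $Y_J$ depend semi-algebraically on $n$. As in \cite{Arj}, we may then let $n$ be real and apply local triviality.

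\begin{theorem}\label{thm:stab}
The stability conjecture holds in degree at most three and fails in degree four. More precisely:
\begin{enumerate}[label=\textup{\Alph*.},leftmargin=*]
\item Let $d\le3$, let $Y\subseteq\RR^d$ be semi-algebraic, and let $i\ge0$. There are integers $m_0,\dots,m_{i+2}$ such that, for all large $n$,
\[
H_i(X_n;\QQ)\cong\bigoplus_{j=0}^{i+2}\big(\mathbb S^{(n-j,1^j)}\big)^{\oplus m_j}.
\]
\item For $X_n=\{p_1=0,\ p_2-2p_3+p_4=1/64\}$ and $n\ge3$,
\[
\sqrt n/10\le m_{0,(n)}(X_n)\le\sqrt n/4+1 .
\]
\end{enumerate}
\end{theorem}

The multiplicity in B is unbounded and sublinear, so it is not even eventually quasi-polynomial.

\section{Algorithmic results: computing all homology groups}\label{sec:alg}

By Theorem~\ref{thm:runs}.A, only polynomially many pieces have to be computed. Each complex $D^T(Y)$ may still be exponentially large, because $J$ ranges over all subsets of $T$. However, Theorem~\ref{thm:runs}.B places its homology near degree $|T|$, and in those degrees $J$ omits at most $2d$ elements of $T$. It is enough to build this top part of the complex.

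\begin{theorem}\label{thm:alg}
Fix $d$. There is an algorithm whose input is $s$ symmetric polynomials of degree at most $d$ in $n$ variables, with a Boolean formula of length $L$ in their signs, and whose output, for the set $X$ so defined, is:
\begin{itemize}[leftmargin=*]
\item every group $H_i(X;\ZZ)$, as a list of cyclic summands with multiplicities written in binary;
\item every nonzero multiplicity $m_{i,\lambda}(X)$.
\end{itemize}
The number of arithmetic operations and comparisons is polynomial in $n$, $s$ and $L$. For integer coefficients, the number of bit operations is polynomial in $n$ and the size of the input.
\end{theorem}

The algorithm has five steps.
\begin{enumerate}[leftmargin=*]
\item Rewrite the input in terms of $p_1,\dots,p_d$, obtaining $Y\subseteq\RR^d$.
\item For each $C\subseteq[n-1]$ with $|C|\le d-1$, compute a quantifier-free description of $E_C$.
\item Compute one triangulation compatible with $Y$ and all these $E_C$.
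\item For each $T$ with at most $d-1$ runs, build $D^T(Y)$ in degrees at least $|T|-d$, and compute its homology in degrees greater than $|T|-d$.
\item Compute $\beta(T)$ and $f^\lambda(T)$ for these $T$, and apply Lemma~\ref{lem:davis}.
\end{enumerate}

The same construction bounds the size of the answer.

\begin{corollary}\label{cor:betti}
For $X$ as in Theorem~\ref{thm:alg} with $s\ge1$, we have $\sum_ib_i(X)\le(sn)^{O_d(1)}(d-1)^n$. For every $n\ge d$, some such $X$ with $s=1$ has $\sum_ib_i(X)\ge(d-1)^n/(2n+2)^{d-2}$.
\end{corollary}

\section{Concluding remarks and future work}

The argument uses more of the Hessian than its index. Knowing which isotypic components carry the negative eigenvalues assigns each critical point to specific pieces of the homology. The bound on the degree then leaves few pieces, each concentrated in few homological degrees.

\subsection{Dependence on the degree}
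The exponent in Theorem~\ref{thm:alg} is exponential in $d$, because of the triangulation in Step 3. Steps 4 and 5 are polynomial in $n^d$ and the size of the triangulation. We do not know whether the exponent can be made polynomial in $d$. We have also not addressed cup products.

\subsection{Other permutation representations}
Lemma~\ref{lem:davis} depends on $S_n$ acting by reflections. This fails for the actions on matrices that arise for neural networks in \cite{Arj}. The first case to consider is that of $n\times2$ matrices with $S_n$ permuting the rows.

\begin{thebibliography}{99}
\bibitem{Arj} Y. Arjevani. Hidden minima in two-layer ReLU networks. arXiv preprint, December 2023.
\bibitem{Arn} V. I. Arnold. Hyperbolic polynomials and Vandermonde mappings. \emph{Funct. Anal. Appl.} 20, 1986.
\bibitem{BP} S. Basu and D. Perrucci. Topology of real multi-affine hypersurfaces and a homological stability property. \emph{Adv. Math.} 420, 2023.
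\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.
\bibitem{BR17} S. Basu and C. Riener. Efficient algorithms for computing the Euler--Poincar\'e characteristic of symmetric semi-algebraic sets. \emph{Contemp. Math.} 697, 2017.
\bibitem{BR18} S. Basu and C. Riener. On the equivariant Betti numbers of symmetric definable sets: vanishing, bounds and algorithms. \emph{Selecta Math.} 24, 2018.
\bibitem{BR20} S. Basu and C. Riener. On the isotypic decomposition of cohomology modules of symmetric semi-algebraic sets: polynomial bounds on multiplicities. \emph{Int. Math. Res. Not.}, 2020.
\bibitem{BR22} S. Basu and C. Riener. Vandermonde varieties, mirrored spaces, and the cohomology of symmetric semi-algebraic sets. \emph{Found. Comput. Math.} 22, 2022.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
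\bibitem{BC} P. B\"urgisser and F. Cucker. Counting complexity classes for numeric computations II: algebraic and semialgebraic sets. \emph{J. Complexity} 22, 2006.
\bibitem{Dav87} M. W. Davis. The homology of a space on which a reflection group acts. \emph{Duke Math. J.} 55, 1987.
\bibitem{Dav08} M. W. Davis. \emph{The Geometry and Topology of Coxeter Groups}. Princeton University Press, 2008.
\bibitem{Giv} A. B. Givental. Moments of random variables and the equivariant Morse lemma. \emph{Russian Math. Surveys} 42, 1987.
\bibitem{KB} R. Kannan and A. Bachem. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. \emph{SIAM J. Comput.} 8, 1979.
\bibitem{Kos} V. P. Kostov. On the geometric properties of Vandermonde's mapping and on the problem of moments. \emph{Proc. Roy. Soc. Edinburgh Sect. A} 112, 1989.
\bibitem{Rie} C. Riener. On the degree and half-degree principle for symmetric polynomials. \emph{J. Pure Appl. Algebra} 216, 2012.
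\bibitem{RSV} C. Riener, R. Schabert and T. X. Vu. Connectivity in symmetric semi-algebraic sets. In \emph{Proc. ISSAC}, 2024.
\bibitem{Sol} L. Solomon. A decomposition of the group algebra of a finite Coxeter group. \emph{J. Algebra} 9, 1968.
\bibitem{Spa} E. H. Spanier. \emph{Algebraic Topology}. McGraw-Hill, 1966.
\bibitem{Sta} R. P. Stanley. \emph{Enumerative Combinatorics, Volume 2}. Cambridge University Press, 1999.
\bibitem{Tim} V. Timofte. On the positivity of symmetric polynomial functions. Part I: General results. \emph{J. Math. Anal. Appl.} 284, 2003.
\bibitem{Was} A. G. Wasserman. Equivariant differential topology. \emph{Topology} 8, 1969.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:davis}}\label{app:davis}

Let $G_J$ be the subgroup generated by the transpositions $(i,i+1)$ with $i\in J$. Every $S_n$-orbit meets $\cW$ exactly once, and $G_x=G_{J(x)}$ for $x\in\cW$.

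Triangulate compatibly with all sets $X\cap\cW_J$, and let $K$ be the core of $X\cap\cW$. On each open simplex $\sigma$ of $K$, the set $J(x)$ has a constant value $J(\sigma)$. The retraction $r_u$ onto $K$ preserves every wall. Hence $h^T_*(X)=H_*(K,K\cap\cW^T)$, and $wx\mapsto wr_u(x)$ is a well-defined equivariant deformation retraction of $X$ onto $S_n\cdot K$. The cells of $S_n\cdot K$ are the $w\sigma$ with $w\in S_n/G_{J(\sigma)}$.

Let $M$ be the group of functions $S_n\to\ZZ$, and $M^J$ the subgroup of right $G_J$-invariant functions. The cellular cochain complex of $S_n\cdot K$ is the subcomplex
\begin{equation}\label{eq:cochain}
\bigoplus_\sigma M^{J(\sigma)}\otimes\sigma^*\ \subseteq\ M\otimes C^*(K).
\end{equation}
Let $\chi_w$ be the indicator of the coset $wG_{[n-1]\setminus\Des(w)}$. Since $w$ is the unique shortest element of this coset, the $\chi_w$ are unitriangular with respect to length and form a basis of $M$. If $\Des(w)\cap J=\emptyset$, then $\chi_w\in M^J$. There are $[S_n:G_J]=\rank M^J$ such $w$, and their $\chi_w$ span a direct summand of $M$, so they form a basis of $M^J$. Thus \eqref{eq:cochain} equals
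\[
\bigoplus_{w\in S_n}\chi_w\otimes C^*(K,K\cap\cW^{\Des(w)}).
\]
Dualizing these finite free complexes gives the first formula.

For the second, let $N_T\defeq M^{[n-1]\setminus T}\otimes\QQ$. This is a left $S_n$-module with basis $\{\chi_w\mid\Des(w)\subseteq T\}$. Choose an invariant complement $R_T$ of $\sum_{U\subsetneq T}N_U$ in $N_T$; it has dimension $\beta(T)$. By induction $N_T=\sum_{U\subseteq T}R_U$, and the sum is direct by a dimension count. Over $\QQ$, the complex \eqref{eq:cochain} is therefore $\bigoplus_TR_T\otimes C^*(K,K\cap\cW^T)$, as a complex of representations. By Young's rule and standardization of tableaux \cite[Chapter 7]{Sta}, the multiplicity of $\mathbb S^\lambda$ in the permutation module $N_T$ is $\sum_{U\subseteq T}f^\lambda(U)$. By induction, its multiplicity in $R_T$ is $f^\lambda(T)$. \qed

\section{Proof of Lemma~\ref{lem:model}}\label{app:model}

(a) If $C\cap J=\emptyset$, then $E_C\subseteq\Phi(\cW_J)$. Conversely, let $y\in\Phi(\cW_J)$, and let $x$ be a maximizer or a minimizer of $p_{d+1}$ on the compact set $\Phi^{-1}(y)\cap\cW_J$. Write $x=\Xi_C(t)$ with $C=[n-1]\setminus J(x)$ and $t_1<\dots<t_k$. The Jacobian of $(p_1,\dots,p_{d+1})\circ\Xi_C$ has entries $jn_bt_b^{j-1}$. If $k\ge d+1$, it has rank $d+1$, so $p_{d+1}$ can be both increased and decreased with $\Phi$ fixed. This is a contradiction. Hence $|C|=k-1\le d-1$, $C\cap J=\emptyset$ and $y\in E_C$.

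(b) For a family of spaces $(A_J)_{J\subseteq T}$ that decreases with $J$, let $\Tot(A_J)$ be $\bigoplus_Je_J\otimes C_*(A_J)$ with the differential \eqref{eq:D}. A map of families that is a homology isomorphism for each $J$ induces a homology isomorphism on $\Tot$, as one sees by filtering by $|J|$. In particular, for a family of subcomplexes we may use simplicial or singular chains. With $K$ as in Appendix~\ref{app:davis}, consider the maps of families
\[
K\cap\cW_J\hookrightarrow X\cap\cW_J\xrightarrow{\ \Phi\ }Y_J\hookleftarrow Y_J' .
\]
The outer maps are homotopy equivalences. The middle map is the restriction of the proper map $\Phi|_{\cW_J}$ to the full preimage of $Y_J$, so it is closed and surjective. Its fibers are contractible by the theorem in Section~\ref{sec:faces}. By the Vietoris--Begle theorem \cite[Section 6.9]{Spa}, a closed surjection of paracompact Hausdorff spaces with acyclic fibers is an isomorphism in Alexander cohomology. Semi-algebraic sets are locally contractible, so the middle map is an isomorphism in integral singular cohomology. All groups are finitely generated, so it is also an isomorphism in homology. It follows that
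\begin{equation}\label{eq:tot}
H_*(D^T(Y))\cong H_*(\Tot(Y_J))\cong H_*(\Tot(K\cap\cW_J)).
\end{equation}

Finally, map the simplicial complex of chains $\Tot(K\cap\cW_J)$ to $C_*(K,K\cap\cW^T)$ by sending $e_\emptyset\otimes\sigma$ to $\sigma$ and all other generators to zero. This is a chain map. Filter both sides by $\dim\sigma$. The graded part belonging to $\sigma$ on the left is spanned by the $e_J$ with $J\subseteq T\cap J(\sigma)$. If $T\cap J(\sigma)\neq\emptyset$, it is the augmented chain complex of a simplex, hence acyclic, and $\sigma$ is zero on the right. Otherwise it is $\ZZ$ and maps isomorphically. So the map is a homology isomorphism. \qed

\section{Proof of Lemma~\ref{lem:morse}}

The complex \eqref{eq:rel} is the quotient of $C_*(A\cap\cW,B\cap\cW)$ by $C_*(A\cap\cW^T,B\cap\cW^T)$. By the five lemma, $h^T_*$ satisfies excision and is invariant under homotopies that preserve $\cW$ and $\cW^T$. An equivariant flow preserves each hyperplane $x_i=x_j$, and so also each side of it. It therefore preserves $\cW$ and $\cW^T$.

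Let $A=\{F\le c\}$, and let $\Sigma$ be the finite set of critical points of value $c$. The forward flow of $-\nabla F/(1+\|\nabla F\|^2)$ preserves both $A\setminus\Sigma$ and $\{F<c\}$, and at time one it carries the first into the second. Hence
\[
h^T_*(A,\{F<c\})\cong h^T_*(A,A\setminus\Sigma).
\]
By excision, this is a sum of local terms, one for each $x\in\Sigma\cap\cW$.

Fix such an $x$, and put $H=\nabla^2F(x)$, $J^-=J^-(x)$ and $J^+=J(x)\setminus J^-$. The equivariant Morse lemma \cite{Was} gives a $G_x$-equivariant chart $\psi$ on a small ball, with
\[
\psi(0)=x,\qquad D\psi(0)=I,\qquad F(\psi(v))=c+\tfrac12\langle Hv,v\rangle.
\]
Put $\xi_i(v)=v_{i+1}-v_i$ for $i\in J(x)$. Being equivariant and injective, $\psi$ preserves the hyperplane $\xi_i=0$ and its complement. Since $D\psi(0)=I$, it preserves each side. In the chart, $\cW$ is thus the cone where $\xi_i\ge0$ for all $i\in J(x)$, and $\cW^T$ is the part of this cone where $\xi_i=0$ for some $i\in T\cap J(x)$.

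Write $v=v_-+v_+$ according to the negative and positive spaces of $H$, and consider $v_-+uv_+$ as $u$ decreases from $1$ to $0$. This homotopy preserves $\{\langle Hv,v\rangle\le0\}$, and keeps nonzero points of that set nonzero. If $i$ lies in the block $B$, then $\xi_i$ depends only on the $\fs_B$-component of $v$. So the homotopy fixes $\xi_i$ for $i\in J^-$ and multiplies it by $u$ for $i\in J^+$. In particular it preserves $\cW$ and $\cW^T$. It ends in the intersection of the cone with the negative space, which is
\[
\RR^m\times[0,\infty)^{J^-}.
\]
Here $m$ is the index of $H|_{V_0}$, and the coordinates on the second factor are the $\xi_i$ with $i\in J^-$.

If $T\cap J^+\ne\emptyset$, this set lies inside $\cW^T$ and the local term vanishes. Otherwise, retract radially onto a small cube, with its outer faces in place of the complement of the origin. The local term becomes the homology of the product of pairs
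\[
([-1,1],\{\pm1\})^m\times\prod_{i\in J^-\cap T}([0,1],\{0,1\})\times\prod_{i\in J^-\setminus T}([0,1],\{1\}).
\]
This is zero unless $J^-\subseteq T$. In that case it is $\ZZ$ in degree $m+|J^-|$, which is the index of $x$. \qed

\section{Proof of Theorem~\ref{thm:runs} and Corollary~\ref{cor:rank}}\label{app:runs}

We first prove A and the lower bound in B for a fiber $Z=\Phi^{-1}(y)$, which may be singular. Fix $T$. For $a\in\RR^{d+1}$ put
\[
F_a\defeq\theta\circ\Phi+\sum_{j=1}^{d+1}a_jp_j,\qquad\theta(z)\defeq\|z-y\|^{2d}.
\]

\subsection*{The Hessian}
We have $\partial_iF_a(x)=g(x_i)$, where
\[
g(u)=g_{x,a}(u)\defeq\sum_{j=1}^dj\,\partial_j\theta(\Phi(x))\,u^{j-1}+\sum_{j=1}^{d+1}ja_ju^{j-1}.
\]
Assume $a_{d+1}\ne0$, so that $g$ has degree $d$. A critical point $x\in\cW$ then has $k\le d$ blocks, whose values $t_1<\dots<t_k$ are roots of $g$. Differentiating again,
\[
\nabla^2F_a(x)=\operatorname{diag}\big(g'(x_1),\dots,g'(x_n)\big)+D\Phi(x)^\top\,\nabla^2\theta(\Phi(x))\,D\Phi(x).
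\]
The rows of $D\Phi(x)$ are constant on blocks, so $D\Phi(x)$ vanishes on each $\fs_{B_b}$. The eigenvalue on $\fs_{B_b}$ is therefore $g'(t_b)$.

\subsection*{Genericity}
We claim that, for almost every $a$, all critical points are nondegenerate and all the $t_b$ are simple roots of $g$. Fix $C$ with $|C|+1=k\le d$. For $t_1<\dots<t_k$ and $g=g_{\Xi_C(t),a}$, consider the maps
\[
\Gamma(t,a)\defeq(g(t_1),\dots,g(t_k)),\qquad\Gamma_b(t,a)\defeq(\Gamma(t,a),g'(t_b)).
\]
For fixed $t$, the map $a\mapsto g$ is an affine bijection onto the polynomials of degree at most $d$. As $k+1\le d+1$, Hermite interpolation shows that $\Gamma$ and each $\Gamma_b$ are submersions. By parametric transversality, for almost every $a$ zero is a regular value of $\Gamma(\cdot,a)$ and of each $\Gamma_b(\cdot,a)$.

The map $\Gamma_b(\cdot,a)$ goes from dimension $k$ to dimension $k+1$, so it has no zero. Thus $g'(t_b)\ne0$ at critical points. Moreover $\partial_b(F_a\circ\Xi_C)=n_bg(t_b)$, so regularity of $\Gamma(\cdot,a)$ says that the Hessian is nondegenerate on $V_0$. There are finitely many $C$, and every orbit meets $\cW$. The claim now follows from \eqref{eq:iso}.

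\subsection*{A critical point satisfying \eqref{eq:match}}
Suppose $h^T_i(Z)\ne0$. We have $Z=\{F_0\le0\}$. By (S3), applied to $\cW$ and to $\cW^T$, there is $\varepsilon>0$ such that $Z\subseteq\{F_0\le\varepsilon\}$ induces an isomorphism on $h^T_*$. Choose $\eta\in(0,1)$ with $2\eta/(1-\eta)\le\varepsilon$. Since $F_0\ge(\|x\|^2-y_2)^{2d}$, every sufficiently small $a$ satisfies $|F_a-F_0|\le\eta(1+F_0)$ on $\RR^n$. Choose such an $a$, generic as above, with
\begin{equation}\label{eq:sign}
a_{d+1}>0\ \text{ if } n-1\in T,\qquad a_{d+1}<0\ \text{ if } n-1\notin T.
\end{equation}
Then $F\defeq F_a$ tends to $+\infty$ at infinity, and
\[
Z\subseteq\{F\le\eta\}\subseteq\{F_0\le\varepsilon\}.
\]
Hence $h^T_i(\{F\le\eta\})\ne0$.

If $F$ has no critical value in $(c,c')$, then $\{F\le c\}\subseteq\{F<c'\}$ induces an isomorphism on $h^T_*$. Indeed, the gradient flow retracts $\{F<c'\}$ onto $\{F\le c+\delta\}$ for small $\delta>0$, and (S3) applies. The sublevel sets are empty for very negative $c$. So there is a critical value $c$ with $h^T_i(\{F\le c\},\{F<c\})\ne0$. By Lemma~\ref{lem:morse}, $F$ has a critical point $x\in\cW$ of index $i$ that satisfies \eqref{eq:match}.

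\subsection*{The degree}
By \eqref{eq:match}, $T\setminus J^-(x)$ is disjoint from $J(x)$, so it has at most $k-1\le d-1$ elements. Therefore $i\ge|J^-(x)|>|T|-d$.

\subsection*{The number of runs}
List the real roots of $g$ with multiplicity as $\rho_1\le\dots\le\rho_e$, where $e\le d$, and put $\epsilon_l\defeq(-1)^{e-l}\sgn a_{d+1}$. At a simple root $\rho_l$, the sign of $g'$ is $\epsilon_l$. Each $x_j$ is a simple root, so $x_j=\rho_{\ell(j)}$ for a unique $\ell(j)$, and $\ell$ is nondecreasing.

Define $\kappa:[n-1]\to[e]$ as follows. For $j\in J(x)$, put $\kappa(j)=\ell(j)$. For $j\notin J(x)$ we have $\ell(j)<\ell(j+1)$; choose $\kappa(j)\in\{\ell(j),\ell(j)+1\}$ so that $\epsilon_{\kappa(j)}$ is negative if $j\in T$ and positive otherwise. In both cases $\ell(j)\le\kappa(j)\le\ell(j+1)$, so $\kappa$ is nondecreasing. By \eqref{eq:match} and the construction,
\[
j\in T\iff\epsilon_{\kappa(j)}<0\qquad\text{for all } j\in[n-1].
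\]
By \eqref{eq:sign}, this excludes $\kappa(n-1)=e$. Thus $\kappa$ takes at most $e-1\le d-1$ values. Each level set of $\kappa$ is an interval contained in $T$ or disjoint from $T$. So $T$ has at most $d-1$ runs.

\subsection*{From fibers to $X$}
Filter $D^T(Y)$ by $\dim\tau$. Let $y$ be an interior point of the simplex $\tau$. The graded part belonging to $\tau$ is spanned by the $e_J$ with $J\subseteq T$ and $y\in\Phi(\cW_J)$. It is the complex $D^T(\{y\})$, shifted up by $\dim\tau$. By Lemma~\ref{lem:model}, its homology is $h^T_*(\Phi^{-1}(y))$, shifted up by the same amount.

If $T$ has at least $d$ runs, all graded parts are therefore acyclic. For any $T$, they have no homology in degrees at most $|T|-d$. Both properties pass to $D^T(Y)$. Finally, $D^T(Y)$ has no generators in degrees above $|T|+d$. This proves A and B.

\subsection*{Assertion C}
Let $T$ have $r\le d-1$ runs. Let $B_1,\dots,B_r$ be these runs in increasing order, with $n$ adjoined to the last. They partition $[n]$ into intervals. Let $P'(u)=\pm\prod_{b=1}^r(u-b)$. The signs of $P''(1),\dots,P''(r)$ alternate, so we can choose the sign such that $P''(b)<0$ exactly when the $b$th run lies in $T$.

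The polynomial $F=\sum_jP(x_j)$ has degree $r+1\le d$. At a critical point its Hessian is diagonal with nonzero entries $P''(x_j)$. The point $x$ equal to $b$ on $B_b$ is critical and satisfies \eqref{eq:match}. With $c=F(x)$, Lemma~\ref{lem:morse} shows that $h^T_*(\{F\le c\},\{F<c\})$ has positive rank. By the long exact sequence, so does the $T$-piece of $\{F\le c\}$ or of $\{F<c\}$. \qed

\subsection*{Proof of Corollary~\ref{cor:rank}}
Take a standard tableau with descent set $T$, and let $B_1,\dots,B_r$ be as above. The boxes with entries in $B_b$ form a vertical strip if the $b$th run lies in $T$, and a horizontal strip otherwise. There are at most $\lceil(d-1)/2\rceil=\lfloor d/2\rfloor\eqqcolon q$ strips of each kind.

Suppose a diagram omits the box $(u,v)$. After adding a horizontal strip it omits $(u+1,v)$, and after adding a vertical strip it omits $(u,v+1)$. The empty diagram omits $(1,1)$. Hence $\lambda$ omits $(q+1,q+1)$ and has rank at most $q$. The statement on $m_{i,\lambda}$ follows from Lemma~\ref{lem:davis} and Theorem~\ref{thm:runs}.A.

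For sharpness, the zero set of $\sum_j\prod_{b=1}^q(x_j-b)^2$ is $\{1,\dots,q\}^n$. Its zeroth homology $(\QQ^q)^{\otimes n}$ contains $\mathbb S^\lambda$ for every $\lambda$ with at most $q$ rows. For $n\ge q^2$, one of these has rank $q$. \qed

\section{Proof of Theorem~\ref{thm:stab}}

\subsection*{Assertion A}
We may assume $d=3$. By Theorem~\ref{thm:runs}, the sets $T$ that contribute to $H_i(X_n)$ are $\{1,\dots,j\}$ and $\{n-j,\dots,n-1\}$ with $0\le j\le i+2$. Each is the descent set of exactly one standard tableau, and its shape is $(n-j,1^j)$. By Lemma~\ref{lem:davis}, it suffices to show that each of these pieces is independent of $n$ for large $n$.

For $y\in\RR^3$, define the central moments
\[
\nu_2=\frac{y_2}n-\frac{y_1^2}{n^2},\qquad\nu_3=\frac{y_3}n-\frac{3y_1y_2}{n^2}+\frac{2y_1^3}{n^3}.
\]
Let $J\ne[n-1]$, and let $c_-$ and $c_+$ be the least and greatest elements of $[n-1]\setminus J$. For given $y_1,y_2$, the set $\cW_J\cap\{p_1=y_1,p_2=y_2\}$ is nonempty exactly when $\nu_2\ge0$, and it is then compact and connected. So $\nu_3$ ranges over a closed interval on it. By the proof of Lemma~\ref{lem:model}(a), applied with $d=2$, the endpoints are attained at points with at most two blocks. A point with blocks of sizes $c$ and $n-c$, in this order, has
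\[
\nu_3=\gamma_n(c)\,\nu_2^{3/2},\qquad\gamma_n(c)\defeq\frac{2c-n}{\sqrt{c(n-c)}}.
\]
The function $\gamma_n$ is increasing, and when $\nu_2>0$ every $c\in[n-1]\setminus J$ occurs. Therefore
\[
\Phi(\cW_J)=\big\{y\mid\nu_2\ge0,\ \gamma_n(c_-)\nu_2^{3/2}\le\nu_3\le\gamma_n(c_+)\nu_2^{3/2}\big\}.
\]

Let $T=\{1,\dots,j\}$, $J\subseteq T$ and $n\ge j+2$. Then $c_-$ does not depend on $n$, and $c_+=n-1$. The last formula makes sense for real $n$, and exhibits the $2^j$ sets $Y_J$ as slices of semi-algebraic subsets of $\RR^3\times\RR$. By (S2), the families $(Y_J)_{J\subseteq T}$ are homeomorphic for all large $n$. By \eqref{eq:tot} and Lemma~\ref{lem:model}(b), $h_*^T(X_n)$ is eventually constant. For final segments, index $J$ by the set $\{n-l\mid l\in J\}$. Then $c_-=1$ and $n-c_+$ does not depend on $n$, so the same argument applies.

\subsection*{Assertion B}
Put $\varphi(u)=u^2(1-u)^2$ and $Q(x)=\sum_j\varphi(x_j)=p_2-2p_3+p_4$. The set $\{\varphi<1/36\}$ consists of two open intervals $I_0\ni0$ and $I_1\ni1$, lying on opposite sides of $1/2$. On them $\varphi''=2-12u(1-u)>0$.

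For $z\in\{0,1\}^n$, let $U_z=\{p_1=0\}\cap\prod_jI_{z_j}$. These sets are disjoint, convex and open in $\{p_1=0\}$, and they cover $X_n$. The function $Q$ is strictly convex on $U_z$, and $U_z\cap\{Q\le1/64\}$ is compact. If the latter set is nonempty, then $X_n\cap U_z$ is a point or an $(n-2)$-sphere, and so is connected. Otherwise $X_n\cap U_z$ is empty.

The multiplicity $m_{0,(n)}$ is the number of orbits of connected components. It thus equals the number of values of $k=\sum_jz_j$ for which $Q\le1/64$ somewhere on $U_z$. At such a point $\varphi(x_j)\ge(x_j-z_j)^2/4$, whence
\[
k^2=\Big(\sum_j(x_j-z_j)\Big)^2\le4nQ(x)\le n/16 .
\]
This gives the upper bound. Conversely, let $0\le k\le\sqrt n/10$. The point with $k$ coordinates equal to $1$ and the others equal to $-k/(n-k)$ has $p_1=0$ and
\[
Q=\frac{k^2n^2}{(n-k)^3}\le\frac1{100}\Big(\frac{10}9\Big)^3<\frac1{64}.
\]
It lies in some $U_z$ with $\sum_jz_j=k$. This gives the lower bound. \qed

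\section{Proof of Theorem~\ref{thm:alg} and Corollary~\ref{cor:betti}}

We go through the steps of Section~\ref{sec:alg}. Implied constants depend only on $d$.

\subsection*{Steps 1--3}
A symmetric polynomial of degree at most $d$ is a linear combination of the products $p_{j_1}\cdots p_{j_l}$ with $j_1+\dots+j_l\le d$. The coefficients are found from a linear system of bounded size. There are $O(n^{d-1})$ sets $C$. Each $E_C$ is defined by a formula in at most $2d$ variables, of bounded length and degree, with integer coefficients of absolute value at most $n$. By (S1), Steps 2 and 3 have polynomial complexity. The barycentric subdivision of the triangulation has $N\le(sn)^{O(1)}$ simplices, each of dimension at most $d$.

By Lemma~\ref{lem:model}(a), the triangulation is compatible with every $Y_J$. A simplex $\tau$ of the subdivision is a chain $\sigma_0<\dots<\sigma_q$ of simplices. It belongs to $Y_J'$ exactly when each open simplex $\sigma_l$ lies in $Y$ and in some $E_C$ with $C\cap J=\emptyset$. This can be tested in polynomial time. The remaining steps do not use the coefficients of the input.

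\subsection*{Step 4}
A set with at most $d-1$ runs is specified by whether it contains $1$ and by at most $d-2$ break points. There are $O(n^{d-2})$ such sets. By Theorem~\ref{thm:runs}.A, all other pieces vanish.

Fix one of these sets $T$. By Theorem~\ref{thm:runs}.B, we need $H_i(D^T(Y))$ only for $i>|T|-d$. This involves only generators $e_J\otimes\tau$ of degree at least $|T|-d$. Since $\dim\tau\le d$, such a generator has $|T\setminus J|\le2d$. There are $O(n^{2d}N)$ of them, and they can be listed by running through the sets $T\setminus J$. The boundary matrices have entries in $\{0,\pm1\}$. Their Smith normal forms give the homology groups and can be computed in polynomial time \cite{KB}. By Lemma~\ref{lem:model}(b), these groups are the $h^T_i(X)$.

\subsection*{Step 5}
Let $\beta_m(l)$ count the permutations of $[m]$ with descent set $T\cap[m-1]$ and last letter $l$. Then $\beta_1(1)=1$, and $\beta_{m+1}(l)$ equals $\sum_{l'\ge l}\beta_m(l')$ if $m\in T$ and $\sum_{l'<l}\beta_m(l')$ otherwise. This computes $\beta(T)=\sum_l\beta_n(l)$.

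By Corollary~\ref{cor:rank}, we need $f^\lambda(T)$ only for $\lambda$ of rank at most $\lfloor d/2\rfloor$. Such a diagram is determined by its first $\lfloor d/2\rfloor$ rows and columns. So there are at most $(n+1)^d$ of them with at most $n$ boxes, and the class is closed under taking subdiagrams. For each such diagram with $m$ boxes and each row, count the standard tableaux with descent set $T\cap[m-1]$ that have $m$ in that row. The counts for $m+1$ follow from those for $m$ by adding a box, in a lower row if $m\in T$ and in the same or a higher row otherwise.

All numbers in these two recursions are at most $n!$, so they have polynomial bit length. Lemma~\ref{lem:davis} now gives the output. \qed

\subsection*{Proof of Corollary~\ref{cor:betti}}
Let $T$ have $r\le d-1$ runs, with intervals $B_1,\dots,B_r$ as in Appendix~\ref{app:runs}. A permutation with descent set $T$ is monotone on each $B_b$, in a prescribed direction. It is determined by the images of these intervals, so $\beta(T)\le(d-1)^n$. By Step 4 there are $O(n^{d-2})$ nonzero pieces, each of total rank $O(n^{2d}N)$. Lemma~\ref{lem:davis} gives the upper bound.

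For the lower bound, split $[n]$ into $d-1$ intervals whose lengths differ by at most one. Consider the permutations that are alternately increasing and decreasing on them. Their number is the largest of at most $(n+1)^{d-2}$ multinomial coefficients with sum $(d-1)^n$. Their descent sets can differ only at the $d-2$ cuts. Each of these sets has at most $d-1$ runs, because the intervals on the two sides of a cut have opposite directions, so the cut agrees with one of them. Hence one such $T$ has $\beta(T)\ge(d-1)^n/(2n+2)^{d-2}$. Now apply Theorem~\ref{thm:runs}.C and Lemma~\ref{lem:davis}. \qed

\end{document}
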